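\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\cl}[1]{\mathscr{#1}}
\newcommand{\B}{\mathbb{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bfseries A short proof of the dominance theorem for\\ bipartite boolean quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Punnen, Sripratak and Karapetyan proved that a solution of a bipartite boolean quadratic program with $m+n$ variables dominates at least $2^{m+n-2}$ solutions whenever its value reaches the average. They also showed that this bound is sharp and that the average can be reached in $O(mn)$ time. We give a simpler proof, which averages out one block of variables at a time. It needs no partition of the solutions into quadruples and no summation over the coefficients. The same argument raises the guaranteed dominance ratio of their rounding algorithm from $\frac14$ to $\frac12$, and shows that its dominance number is exactly $2^{m+n-1}+2^{n-1}$. A short proof of their theorem on local optima below the average is also given.

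\medskip
\noindent\textbf{Keywords:} boolean quadratic programming, domination analysis, rounding, local search.
\end{abstract}

\section{Introduction}

Let $Q=(q_{ij})$ be a real $m\times n$ matrix, where $m,n\geq 1$, and let $c\in\mathbb{R}^m$ and $d\in\mathbb{R}^n$ be row vectors. These data define an instance of the \emph{bipartite boolean quadratic programming problem} (BBQP):
\begin{align*}
\text{Maximize}\quad & f(x,y)=x^TQy+cx+dy\\
\text{subject to}\quad & x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
The model contains the maximum weight biclique problem and is NP-hard. Its applications are surveyed in~\cite{psk}.

Domination analysis, introduced by Glover and Punnen~\cite{gp}, judges a heuristic by the rank of its output among all solutions. A solution \emph{dominates} every solution whose value is at most its own. The \emph{dominance number} of an algorithm is the least number of solutions dominated by its output, over all instances of size $m\times n$. Dividing by $2^{m+n}$ gives the \emph{dominance ratio}. Write $\cl{A}$ for the average of $f$ over all $2^{m+n}$ solutions, and $\cl{G}$ for the set of solutions with $f(x,y)\leq\cl{A}$.

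The main theorem of Punnen, Sripratak and Karapetyan~\cite{psk} states that $|\cl{G}|\geq 2^{m+n-2}$ and that this bound is attained. They pair it with a formula for $\cl{A}$ and with $O(mn)$ algorithms that reach the value $\cl{A}$, and which therefore have dominance ratio at least $\frac14$. These are Theorems 1 and 3 and Corollaries 11 and 13 of the arXiv version, whose numbering we use. Their proof first evaluates $\cl{A}$ by summing each monomial over all solutions. It then partitions the solutions into quadruples by complementing $x$, $y$ or both, expands the sum of $f$ over a quadruple, and matches the result with $4\cl{A}$. Finally it selects a worst solution from each quadruple. The later proofs known to us, for the bipartite quadratic assignment problem~\cite{cp} and the bilinear assignment problem~\cite{cspb}, follow this plan with larger classes. General results on low degree polynomials~\cite[Theorem 9.24]{od} also give a constant fraction, but they rely on hypercontractivity and fall short of $\frac14$.

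In this paper we insert one intermediate quantity between $f(x,y)$ and $\cl{A}$, namely the average of $f$ over $y$ with $x$ held fixed. Each of the two resulting comparisons concerns an affine function, so the fraction $\frac14$ arises as one half of one half (Section~\ref{s:avg}). For the rounding algorithm of~\cite{psk}, the corresponding second comparison holds for every $x$, so only one of the two factors is lost (Section~\ref{s:alg}). This yields a polynomial time algorithm with dominance number above $2^{m+n-1}$, a possibility left open after Theorem 5 of~\cite{psk}. Section~\ref{s:loc}, which is not needed for the main theorem, shortens and strengthens the local search result of that paper.

The ingredients are familiar. Lemma~\ref{half} is folklore, and its pairing argument appears for instance in the first paragraph of Alon, Huang and Sudakov~\cite{ahs}. Conditioning on one block of variables and multiplying two probability bounds is a standard way to treat decoupled polynomials; see O'Donnell and Zhao~\cite[Lemma 3.2]{oz}. The use of complementation for BBQP, the extremal example in Section~\ref{s:avg}, the rounding algorithm, and the observation that $\cl{A}$ is the value of $f$ at the center of the cube are all due to~\cite{psk}. Our contribution is the two-step count for BBQP and the sharper bounds.

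As for notation, $\B^k=\{0,1\}^k$, and $\mathbf{0}^k$ and $\mathbf{1}^k$ are the constant vectors of length $k$. The centers of the two cubes are $u=\frac12\mathbf{1}^m$ and $v=\frac12\mathbf{1}^n$. We evaluate $f$ at real vectors by its defining formula. It is then affine in each of $x$ and $y$ when the other is fixed.

\section{Average value and the dominance bound}\label{s:avg}

\begin{lemma}\label{half}
Let $g:\mathbb{R}^k\to\mathbb{R}$ be affine and let $h=\frac12\mathbf{1}^k$. Then $g(h)$ is the average of $g$ over $\B^k$, and $g(z)\leq g(h)$ for at least half of the points $z\in\B^k$.
\end{lemma}
\begin{proof}
The map $z\mapsto\mathbf{1}^k-z$ permutes $\B^k$ and negates $z-h$, so it negates $g(z)-g(h)$. These differences therefore sum to zero, and as many of them are negative as are positive.
\end{proof}

\begin{theorem}[\cite{psk}]\label{main}
$\displaystyle \cl{A}=f(u,v)=\frac14\sum_{i,j}q_{ij}+\frac12\sum_i c_i+\frac12\sum_j d_j$, and $|\cl{G}|\geq 2^{m+n-2}$.
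\end{theorem}
\begin{proof}
By Lemma~\ref{half}, averaging over $y$ turns $f(x,y)$ into $f(x,v)$, and averaging over $x$ turns this into $f(u,v)$. Thus $\cl{A}=f(u,v)$. Now consider
\begin{equation}\label{chain}
f(x,y)\leq f(x,v)\leq f(u,v).
\end{equation}
By the same lemma, the right inequality holds for at least $2^{m-1}$ vectors $x\in\B^m$, and for each $x$ the left one holds for at least $2^{n-1}$ vectors $y\in\B^n$. Hence $|\cl{G}|\geq 2^{m-1}2^{n-1}$.
\end{proof}

Every solution of value at least $\cl{A}$ therefore dominates at least $2^{m+n-2}$ solutions. The bound on $|\cl{G}|$ is attained for all $m$ and $n$. Indeed, $f(x,y)=-x_1y_1$ has $\cl{A}=-\frac14$, and $\cl{G}$ consists of the $2^{m+n-2}$ solutions with $x_1=y_1=1$.

Since the two blocks are treated separately, the count does not depend on the existence of a partition. Replace the cubes by any finite nonempty sets $X$ and $Y$, with centroids $u$ and $v$. Suppose that every affine function is at most its average on at least a fraction $p$ of $X$, and on at least a fraction $p'$ of $Y$. Then \eqref{chain} shows, with no change, that $f$ is at most its average on at least a fraction $pp'$ of $X\times Y$.

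\section{Average value and local search}\label{s:loc}

For an integer $\alpha\geq0$, the neighborhood $\mathbb{N}^\alpha$ of a solution is obtained by changing at most $\alpha$ components of one of its two vectors and any number of components of the other. Theorem 7 of~\cite{psk} uses square instances and a four-case analysis to show that a local optimum can lie below $\cl{A}$ when $\alpha\leq\lfloor n/5\rfloor$. A different instance removes the cases and widens the range.

\begin{theorem}\label{local}
If $m=n$ and $\alpha<n/3$, then some instance of BBQP has a solution of value less than $\cl{A}$ that is locally optimal for $\mathbb{N}^\alpha$.
\end{theorem}
\begin{proof}
Write $r=\sum_i x_i$ and $s=\sum_j y_j$, and take
\[
f(x,y)=(n+\alpha)rs-\alpha n(r+s)=ns(r-\alpha)+\alpha r(s-n).
\]
Then $f(x,y)\leq0$ for every solution with $r\leq\alpha$, and by symmetry for every solution with $s\leq\alpha$. So $(\mathbf{0}^n,\mathbf{0}^n)$ is a local optimum of value $0$. Putting $r=s=n/2$ gives $\cl{A}=f(u,v)=n^2(n-3\alpha)/4>0$.
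\end{proof}

\section{An algorithm with no worse than median guarantee}\label{s:alg}

Choose $x^*\in\B^m$ to maximize $f(x,v)$, and then choose $y^*\in\B^n$ to maximize $f(x^*,y)$. Both functions are affine, so it suffices to set
\[
x^*_i=1\iff c_i+\frac12\sum_j q_{ij}>0,
\qquad\qquad
y^*_j=1\iff d_j+\sum_i q_{ij}x^*_i>0.
\]
This takes $O(mn)$ time. It is the RxOy-algorithm of~\cite{psk} started at $(u,v)$, and it can also be viewed as the method of conditional expectations applied to whole blocks. The first assertion below completes the proof of the main theorem of~\cite{psk}, and the second strengthens it.

\begin{theorem}\label{alg}
The output satisfies $f(x^*,y^*)\geq\cl{A}$. The dominance number of the algorithm is exactly $2^{m+n-1}+2^{n-1}$, so its dominance ratio is $\frac12+2^{-m-1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{half}, $f(x^*,v)$ is the average of the values $f(x^*,y)$, $y\in\B^n$, of which $f(x^*,y^*)$ is the largest. Hence, for \emph{every} $x\in\B^m$,
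\begin{equation}\label{chain2}
f(x,v)\leq f(x^*,v)\leq f(x^*,y^*).
\end{equation}
Averaging over $x$ gives $\cl{A}\leq f(x^*,y^*)$.

For each $x$, Lemma~\ref{half} supplies $2^{n-1}$ vectors $y$ with $f(x,y)\leq f(x,v)$, and $(x^*,y^*)$ dominates these solutions by \eqref{chain2}. It also dominates all $2^n$ solutions with $x=x^*$. The total is at least $(2^m-1)2^{n-1}+2^n=2^{m+n-1}+2^{n-1}$.

For equality, take $f(x,y)=(3y_1-2)\sum_i x_i$. Here $f(x,v)=-\frac12\sum_i x_i$, so $x^*=\mathbf{0}^m$ and the output has value $0$. It dominates exactly the solutions with $y_1=0$ or $x=\mathbf{0}^m$, and there are $2^{m+n-1}+2^{n-1}$ of these.
\end{proof}

For $m\geq3$ this exceeds the bound $2^{m+n-2}+3\cdot2^{n-1}$ obtained in~\cite[Theorem 14]{psk} from two runs of the alternating algorithm.

Since $(x^*,y^*)$ dominates more than half of the solutions, its value is at least both medians of $f$. This is consistent with~\cite[Theorem 5]{psk}, by which computing a median \emph{value} is NP-hard. The introduction of the arXiv version describes that result as hardness of finding a solution no worse than the median. Theorem~\ref{alg} shows that the latter task takes only $O(mn)$ time.

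\section{Conclusion}

The dominance theorem for BBQP follows from two applications of one fact: an affine function on a cube is at most its average on at least half of the vertices. A single application shows that the rounding algorithm of~\cite{psk} dominates more than half of all solutions. Larger ratios are available at greater cost in both proof and running time. Bounded independence fools quadratic threshold functions~\cite{dkn}, so for fixed $\varepsilon>0$ the best point of a suitable sample space of polynomial size has dominance ratio at least $1-\varepsilon$. It would be interesting to know whether a constant above $\frac12$ can be reached deterministically in $O(mn)$ time by an argument as short as that of Theorem~\ref{alg}.

\begin{thebibliography}{9}

\bibitem{ahs} N. Alon, H. Huang and B. Sudakov, Nonnegative $k$-sums, fractional covers, and probability of small deviations, \emph{Journal of Combinatorial Theory, Series B} 102 (2012) 784--796. arXiv:1104.1753.

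\bibitem{cp} A. \'Custi\'c and A.P. Punnen, Average value of solutions of the bipartite quadratic assignment problem and linkages to domination analysis, arXiv:1512.02709 (2015).

\bibitem{cspb} A. \'Custi\'c, V. Sokol, A.P. Punnen and B. Bhattacharya, The bilinear assignment problem: complexity and polynomially solvable special cases, arXiv:1605.07234 (2016).

\bibitem{dkn} I. Diakonikolas, D.M. Kane and J. Nelson, Bounded independence fools degree-2 threshold functions, \emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science} (2010) 11--20.

\bibitem{gp} F. Glover and A.P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms, \emph{Journal of the Operational Research Society} 48 (1997) 502--510.

\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

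\bibitem{oz} R. O'Donnell and Y. Zhao, Polynomial bounds for decoupling, with applications, arXiv:1512.01603 (2015).

\bibitem{psk} A.P. Punnen, P. Sripratak and D. Karapetyan, Average value of solutions for the bipartite boolean quadratic programs and rounding algorithms, \emph{Theoretical Computer Science} 565 (2015) 77--89. arXiv:1303.0160.

\end{thebibliography}

\end{document}
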